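\documentclass[a4paper,11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\SetArgSty{textrm}
\SetAlgorithmName{Mechanism}{Mechanism}{List of Mechanisms}
\usepackage{natbib}
\usepackage[breaklinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\SW}{\mathrm{SW}}
\newcommand{\LW}{\mathrm{LW}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\mech}{\mathrm{MECH}}
\newcommand{\lad}{\mathrm{LAD}}
\newcommand{\Fixed}{\textnormal{\textsc{Fixed}}}
\newcommand{\Ladder}{\textnormal{\textsc{Ladder}}}
\newcommand{\E}{\mathbb{E}}

\title{\bf Randomized Truthful Facility Location with Candidate Locations, Limited Resources and Known Positions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\allowdisplaybreaks

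\maketitle

\begin{abstract}
We consider the problem of building one of $k\geq 2$ facilities at a candidate location in $[0,1]$, for agents whose positions are known and whose approval preferences over the facilities are private. The best published strategyproof mechanisms approximate the optimal social welfare within a factor of roughly $2.325$ (or $2$ when $k=2$). No deterministic strategyproof mechanism can beat $3/2$, and it was left open whether randomization helps. We show that it does: we design a randomized strategyproof mechanism with approximation ratio at most $70/47<1.49$, for every $k$ and every set of candidate locations. For two candidate locations we achieve a ratio of $4/3$. Both mechanisms are lotteries over deterministic mechanisms that are group-strategyproof and non-bossy, meaning that an approval of a facility that loses either way has no effect on the outcome. We also prove that every lottery over strategyproof, non-bossy deterministic mechanisms has ratio at least $4/3-O(1/\sqrt{k})$, even with two candidate locations. Hence, within this class and for an unrestricted number of facilities, $4/3$ is the optimal ratio for two candidate locations.
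\end{abstract}

\section{Introduction} \label{sec:intro}
A planner who decides where to provide a public service usually depends on information held by the people who will use it. If these people can obtain a better outcome by lying, the planner may have to sacrifice some efficiency to keep them honest. Measuring this sacrifice is the aim of \emph{approximate mechanism design without money} \citep{PT13}, and facility location has been the main test case for the design of such \emph{strategyproof} mechanisms.

Often the planner must decide what to build as well as where. Suppose that a town owns a few plots of land and can afford exactly one of a library, a pool and a sports hall. It knows where its residents live, but has to ask which facilities they would use. Simply maximizing the reported welfare invites lies. A resident who would use both the library and the pool may hide her interest in the pool, if the pool would be built across town and the library next door. On the other hand, a mechanism that never counts her approval for the distant plot ignores utility that she really would obtain there.

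\citet{DFV23} introduced facility location with limited resources to capture such decisions, and \citet{KV25} added the constraint that the facility be placed at one of a given set of \emph{candidate locations} in $[0,1]$. For known positions, the latter authors gave deterministic strategyproof mechanisms with approximation ratio roughly $2.325$ for any number $k$ of facilities, and $2$ for $k=2$. They also proved lower bounds of $3/2$ for deterministic mechanisms and $6/5$ for randomized ones, both with two candidate locations. They left open whether randomization leads to better guarantees. In this work, we study how much can be gained from it.

\subsection{Our Contribution}
In our setting, an agent has utility $0$ if it does not approve the facility that is built, and one minus its distance from the facility otherwise. The objective is the social welfare, that is, the total utility. Throughout, the positions of the agents are known and only their preferences can be misreported.

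We start in Section~\ref{sec:two} with two candidate locations. We first show that any lottery over deterministic mechanisms that are strategyproof and \emph{non-bossy} has approximation ratio at least $4/3-O(1/\sqrt{k})$. Non-bossiness means that changing an approval of a facility that loses both before and after the change does not affect the outcome. With fixed tie-breaking, the known-positions mechanisms of \citet{DFV23} and \citet{KV25} all belong to this class. We then design a mechanism in the class with ratio at most $4/3$ for every $k$, so this constant is tight for the class.

The new ingredient is a randomly shifted \emph{ladder} of geometrically increasing thresholds, whose rungs belong alternately to the two locations. A facility can reach a rung only through the approvals of agents who prefer the location of that rung. The highest rung reached determines the location, and then \emph{all} agents are counted when choosing among the facilities that reach it. Thus, the approvals of an agent matter even at its worse location, but can never cause that location to be selected.

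In Section~\ref{sec:any}, we turn to arbitrary sets of candidate locations. By combining the ladder with a random central location, we obtain a universally group-strategyproof mechanism with ratio at most $70/47\approx 1.489$, for every $k$. This improves on the bounds of $2.325$ and $2$. It is also below the deterministic lower bound of $3/2$, so randomization strictly helps for every $k\geq 2$.

Our upper bounds hold, in particular, for strategyproofness in expectation. Our lower bound is proved only for the class described above. For arbitrary mechanisms that are strategyproof in expectation, we do not improve the lower bound of $6/5$.

\subsection{Related Work}
We refer to \citet{CFLLW21} for a survey of truthful facility location, and discuss only the work on limited resources and candidate locations, together with the sources of the ideas that we use.

The closest paper is that of \citet{KV25}, whose model we adopt. We use three of its ideas: fixing a location and building the best facility for it; comparing two locations by counting each agent only at the nearer one; and, in the lower bound, placing agents near the two endpoints and on either side of the midpoint. In the continuous model, where every point of $[0,1]$ is available, \citet{DFV23} obtained a deterministic ratio of $2$. For two facilities and known positions, they also showed that a version of random dictatorship has ratio $3/2$. Our bound of $70/47$ applies to the continuous model with known positions and any number of facilities. A variant with fractional preferences was studied by \citet{FL24}.

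Candidate locations have also been considered with cost objectives, both for homogeneous facilities \citep{FFG16,TWZZ20} and for two heterogeneous facilities that must both be built \citep{KVZ25,KV26a}. In these papers it is the positions that are private. Known positions and private approvals appear in the discrete two-facility problem; see \citet{KV26b} and the references therein. None of these models involves choosing which facility to build.

Randomly shifted geometric thresholds are a standard tool, used in mechanism design for instance in the consensus estimates of \citet{GH03}. The term non-bossiness comes from \citet{SS81}, who defined it for the allocation of private goods. Our version is close in spirit to axioms on the irrelevance of losing alternatives in approval voting \citep{BP22}. The averaging step in our lower bound is the principle of \citet{Yao77}.

\section{The Model} \label{sec:model}
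An instance has a set $N$ of \emph{agents}, $k\geq 2$ \emph{facilities} $F_1,\ldots,F_k$, and a nonempty closed set $C\subseteq[0,1]$ of \emph{candidate locations}. We write $L=\min C$ and $R=\max C$. Agent $i$ has a known \emph{position} $x_i\in[0,1]$ and privately approves a subset of the facilities. The \emph{support} $N_j$ of $F_j$ is the set of agents that approve it, and $(N_1,\ldots,N_k)$ is the \emph{profile}.

A \emph{solution} $(j,c)\in[k]\times C$ builds $F_j$ at $c$. With $d(i,c)=|x_i-c|$, the \emph{utility} of agent $i$ for this solution is $1-d(i,c)$ if $i\in N_j$, and $0$ otherwise. The \emph{social welfare} is
\begin{align*}
\SW(j,c)=\sum_{i\in N_j}\big(1-d(i,c)\big).
\end{align*}

Given the public information ($k$, $C$ and the positions), a deterministic \emph{mechanism} maps each reported profile to a solution. It is
\begin{itemize}
\item \emph{strategyproof} if no agent can ever increase its utility by misreporting its approvals;
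\item \emph{group-strategyproof} if no nonempty set of agents can ever misreport so that the utility of each of its members strictly increases;
\item \emph{non-bossy} if it returns the same solution for any two profiles that differ only in whether one agent approves one facility $F_j$, whenever $F_j$ is chosen in neither of them.
\end{itemize}
For example, a mechanism is non-bossy if it assigns to each facility a score and a location based only on the support of that facility and the public information, and then builds the facility with the highest score, breaking ties in a fixed order.

A \emph{lottery} over deterministic mechanisms draws one of them from a distribution that depends only on the public information. A lottery over (group-)strategyproof mechanisms is called \emph{universally (group-)strategyproof}. Such a mechanism is also \emph{strategyproof in expectation}: no agent can increase its expected utility by misreporting.

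For a given instance, $\opt$ denotes the maximum social welfare of a solution, and $\mech$ the expected social welfare of the mechanism at hand. The \emph{approximation ratio} is the supremum of $\opt/\mech$ over the instances with $\opt>0$.

\section{Two Candidate Locations} \label{sec:two}
In this section there are two candidate locations. We begin with the lower bound, and then present a mechanism that matches it as $k$ grows.

For the lower bound, let $C=\{0,1\}$, let $m\geq 2$ be an integer, and let $\varepsilon=1/(3m)$. There are four groups of agents:
\begin{itemize}
\item a group $Y$ of $m$ agents at $\varepsilon$ and a group $P$ of $2m$ agents at $1/2-\varepsilon$, who are closer to $0$;
\item a group $Q$ of $2m$ agents at $1/2+\varepsilon$ and a group $Z$ of $m$ agents at $1-\varepsilon$, who are closer to $1$.
\end{itemize}
Every agent has positive utility for an approved facility at either location. Let $H_0=Y\cup Q$ and $H_1=Z\cup P$. A facility with support $H_c$ has social welfare $2m-1$ at $c$, and $m+1$ at the other location. We call the $4m$ sets
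\begin{align*}
Y\cup\{i\}\ \text{ for } i\in P \qquad\text{and}\qquad Z\cup\{i\}\ \text{ for } i\in Q
\end{align*}
\emph{light}. A facility with a light support has social welfare at most $m+1$ at either location.

We will hide one facility with support $H_0$ or $H_1$ among many facilities with light supports. About half of its optimal welfare comes from agents who would prefer the other location. We show that, for this reason, a mechanism finds the optimal solution with probability at most roughly $1/2$. We first need two basic properties.

\begin{lemma}\label{lem:basic}
For the agents and locations above, suppose that a strategyproof, non-bossy deterministic mechanism returns $(j,c)$ for some profile. The solution does not change if we
\begin{itemize}
\item[(a)] remove agents from the supports of facilities other than $F_j$, or
\item[(b)] add to the support of $F_j$ agents that are closer to $c$ than to the other location.
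\end{itemize}
\end{lemma}

\begin{proof}
It suffices to consider the change of a single approval.

For (a), let agent $i$ withdraw its approval of $F_h$, where $h\neq j$, and suppose that $F_h$ is then chosen. If $i$ does not approve $F_j$, then, with its old preferences, it gains by withdrawing the approval. If $i$ approves $F_j$, then, with its new preferences, it gains by reporting the old ones. In both cases its utility rises from $0$ to a positive value, contradicting strategyproofness. So $F_h$ is chosen in neither profile, and non-bossiness applies.

For (b), let agent $i$ add an approval of $F_j$. If another facility were then chosen, it would also be chosen in the old profile, by (a). So $F_j$ is still chosen. If it were placed at the other location, then $i$, with its new preferences, would gain by reporting the old ones.
\end{proof}

Fix a strategyproof, non-bossy deterministic mechanism $M$, and a profile $\omega$ in which all supports are light. Let $\omega[j\leftarrow S]$ be the profile obtained by replacing the support of $F_j$ with $S$. Define
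\begin{align*}
G_c(\omega)&=\big\{j : M \text{ returns } (j,c) \text{ for } \omega[j\leftarrow H_c]\big\}, \qquad c\in\{0,1\},\\
W(\omega)&=\big\{j : M \text{ chooses } F_j \text{ for } \omega[j\leftarrow S], \text{ for some light set } S\big\}.
\end{align*}
The next lemma is the core of the lower bound. It says that, apart from $W(\omega)$, one of the two sets $G_c(\omega)$ must be small.

\begin{lemma}\label{lem:oneside}
At least one of the sets $G_0(\omega)\setminus W(\omega)$ and $G_1(\omega)\setminus W(\omega)$ has fewer than $4m$ elements.
\end{lemma}

\begin{proof}
We identify facilities with their indices. If the statement fails, we can pick $4m$ distinct \emph{special} facilities: a facility $a_i\in G_0(\omega)\setminus W(\omega)$ for each $i\in P$, and a facility $b_i\in G_1(\omega)\setminus W(\omega)$ for each $i\in Q$. The \emph{full} support of $a_i$ is $H_0\cup\{i\}$, and the full support of $b_i$ is $H_1\cup\{i\}$.

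In all the profiles below, the non-special facilities keep their supports from $\omega$. To \emph{empty} a facility is to replace its support with $\varnothing$, and a special facility is \emph{alone} if all other special facilities are empty. We make three observations.
\begin{itemize}
\item[(O1)] \emph{If $a_i$ is alone and has full support, it is built at $0$. If $b_i$ is alone and has full support, it is built at $1$.}

Indeed, the solution for $\omega[a_i\leftarrow H_0]$ is $(a_i,0)$. By Lemma~\ref{lem:basic}, it does not change when we empty the other special facilities and add $i\in P$ to the support of $a_i$. The case of $b_i$ is symmetric.

\item[(O2)] \emph{If a special facility $j$ is alone and has a light support $S$, it is not chosen.}

Let $w$ be the facility chosen for $\omega$. Then $w\in W(\omega)$, so $w$ is not special. As $j\notin W(\omega)$, facility $j$ is chosen neither for $\omega$ nor for $\omega[j\leftarrow S]$. By Lemma~\ref{lem:basic}(a), both profiles have the same solution as $\omega[j\leftarrow\varnothing]$. So $w$ is chosen for $\omega[j\leftarrow S]$, and it remains chosen when we empty the special facilities other than $j$.

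\item[(O3)] \emph{If every special facility has full or empty support, and at least one has full support, then a special facility with full support is chosen, and it is placed as in (O1).}

If any other facility were chosen, we could empty all but one of the special facilities with full support without changing the solution, contradicting (O1). The claim about the location follows by emptying all special facilities except the chosen one.
\end{itemize}

Now give every special facility its full support. By (O3) and symmetry, we may assume that the chosen facility is $a_p$, for some $p\in P$. For $T\subseteq Q$, let $J_T$ be the profile in which $a_p$ has support $Y\cup\{p\}\cup T$, each $b_i$ with $i\in T$ has full support, and the remaining special facilities are empty. By Lemma~\ref{lem:basic}(a), $a_p$ is chosen for $J_Q$. We claim that, if $a_p$ is chosen for $J_T$ and $T\neq\varnothing$, then $a_p$ is chosen for $J_{T\setminus\{i\}}$ for some $i\in T$.

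First, $a_p$ is placed at $0$ in $J_T$. Otherwise, by Lemma~\ref{lem:basic}, it would still be placed at $1$ after emptying the other special facilities and adding $Q\setminus T$ to its support, contradicting (O1).

Next, let $J'$ be obtained from $J_T$ by emptying $a_p$. By (O3), the solution for $J'$ is $(b_i,1)$ for some $i\in T$. In $J_T$, this agent $i$ approves both $a_p$ and $b_i$, and has utility $1/2-\varepsilon$. Suppose that it withdraws its approval of $a_p$. If $a_p$ is no longer chosen, then by Lemma~\ref{lem:basic}(a) the solution is the same as for $J'$, and $i$ obtains utility $1/2+\varepsilon$. This contradicts strategyproofness. So $a_p$ is still chosen, and it remains chosen after we empty $b_i$. The resulting profile is $J_{T\setminus\{i\}}$, which proves the claim.

Applying the claim repeatedly shows that $a_p$ is chosen for $J_\varnothing$. In that profile it is alone and has the light support $Y\cup\{p\}$, contradicting (O2).
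\end{proof}

\begin{theorem}\label{thm:lower}
Let $k\geq 4$ and $m=\lfloor\sqrt{k}\rfloor$. When the positions are known, any lottery over strategyproof, non-bossy deterministic mechanisms has approximation ratio at least
\begin{align*}
\frac{4m-2}{3m+8}=\frac43-O\left(\frac{1}{\sqrt{k}}\right),
\end{align*}
even for $C=\{0,1\}$.
\end{theorem}

\begin{proof}
Draw $\omega$ by giving each facility an independent, uniformly random light support. Independently, draw $j\in[k]$ and $c\in\{0,1\}$ uniformly, and consider the profile $\omega[j\leftarrow H_c]$. The solution $(j,c)$ has social welfare $\opt=2m-1$, and every other solution has social welfare at most $m+1$.

Fix a strategyproof, non-bossy deterministic mechanism $M$. For any $h\in[k]$, the event $h\in W(\omega)$ does not depend on the support of $F_h$. When it occurs, at least one of the $4m$ equally likely supports makes $F_h$ the chosen facility. Therefore,
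\begin{align*}
\E\,|W(\omega)|=\sum_{h\in[k]}\Pr[h\in W(\omega)]\leq 4m\sum_{h\in[k]}\Pr[M\text{ chooses }F_h\text{ for }\omega]=4m.
\end{align*}
By Lemma~\ref{lem:oneside}, $|G_0(\omega)|+|G_1(\omega)|\leq k+4m+|W(\omega)|$. So $M$ returns $(j,c)$ with probability
\begin{align*}
\frac{\E\big[|G_0(\omega)|+|G_1(\omega)|\big]}{2k}\leq\frac{k+8m}{2k}\leq\frac12+\frac4m,
\end{align*}
and its expected social welfare on the random profile is at most
\begin{align*}
m+1+\left(\frac12+\frac4m\right)(m-2)\leq\frac{3m}{2}+4.
\end{align*}
The public information is the same in all these instances, so the bound also holds for any lottery over such mechanisms. Hence, some instance has $\mech\leq 3m/2+4$ and $\opt=2m-1$.
\end{proof}

The limit of $4/3$ does not rely on agents that approve nothing. If such reports are forbidden, extend $M$ arbitrarily to them, fix $m$, and let $k$ grow. With probability tending to $1$, every light set occurs more than $4m$ times in $\omega$. Then every agent approves a non-special facility in all the profiles used for Lemma~\ref{lem:oneside}, so the lemma still applies. The remainder of the argument does not use incentives, and we finally let $m$ grow.

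\medskip

We now turn to the upper bound, for which we use two kinds of deterministic mechanisms. For $c\in C$, the mechanism $\Fixed(c)$ builds at $c$ a facility that maximizes $\SW(j,c)$, breaking ties in favor of the smallest index.

The second kind uses the two locations $L<R$. Let $S_L=\{i:x_i\leq(L+R)/2\}$ and $S_R=N\setminus S_L$. The \emph{local welfare} of $F_j$ at $c\in\{L,R\}$ is
\begin{align*}
\LW(j,c)=\sum_{i\in N_j\cap S_c}\big(1-d(i,c)\big).
\end{align*}
Every term in this sum is positive. Given a shift $\tau\in[0,2)$, each integer $z$ is a \emph{rung} with \emph{height} $e^{\tau+z}$ and location $c_z$, where $c_z=L$ for even $z$ and $c_z=R$ for odd $z$. Facility $F_j$ \emph{reaches} rung $z$ if $\LW(j,c_z)\geq e^{\tau+z}$. Any facility with a nonempty support reaches some rung. To cover the profile with no approvals, we add a rung $-\infty$ with location $L$, which every facility reaches. The mechanism $\Ladder(\tau)$ finds the highest rung that is reached, and selects among the facilities that reach it according to the social welfare of all agents. See Mechanism~\ref{mech:ladder}.

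\begin{algorithm}[h]
\caption{$\Ladder(\tau)$}
\label{mech:ladder}
{\bf Input:} locations $L<R$, known positions, reported profile, shift $\tau\in[0,2)$\;
{\bf Output:} a solution\;
$z\gets$ highest rung reached by some facility\;
$j\gets$ smallest index maximizing $\SW(j,c_z)$ among the facilities that reach $z$\;
\Return $(j,c_z)$\;
\end{algorithm}

\begin{theorem}\label{thm:sp}
When the positions are known, $\Fixed(c)$ and $\Ladder(\tau)$ are group-strategyproof and non-bossy, for every $c\in C$ and $\tau\in[0,2)$.
\end{theorem}

\begin{proof}
Call a pair $(j,z)$ \emph{available} if $F_j$ reaches $z$, and let its \emph{key} be $(z,\SW(j,c_z),-j)$. Then $\Ladder(\tau)$ selects the available pair with the lexicographically largest key. The availability and the key of $(j,z)$ depend only on $N_j$. Enlarging $N_j$ preserves availability and does not decrease the key. If we change the support of a facility that is chosen neither before nor after the change, then both times the mechanism selects the best available pair of the other facilities. So it is non-bossy.

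Suppose that a coalition misreports, the selected pair changes from $(j,z)$ to $(j',z')$, and every member strictly gains. Every member truly approves $F_{j'}$, so the misreport can only shrink $N_{j'}$. Hence, $(j',z')$ was available before the misreport, its key was smaller than that of $(j,z)$, and its key has not increased. There are two cases.
\begin{itemize}
\item No member truly approves $F_j$. Then the misreport can only enlarge $N_j$. So $(j,z)$ is still available and still has a larger key than $(j',z')$, a contradiction.

\item Some member truly approves $F_j$. Every such member must be strictly closer to $c_{z'}$ than to $c_z$. Thus $z\neq z'$, and so $z>z'$. Moreover, no such member belongs to $S_{c_z}$, so the misreport does not decrease $\LW(j,c_z)$. Hence, $F_j$ still reaches rung $z>z'$, again a contradiction.
\end{itemize}
The same argument applies to $\Fixed(c)$, with keys $(\SW(j,c),-j)$ and all facilities available. Only the first case can occur, as the location does not change.
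\end{proof}

Let $\lad$ be the expected social welfare of $\Ladder(\tau)$ when $\tau$ is uniform in $[0,2)$. We next prove two lower bounds on $\lad$. The first is used in this section, and the second in Section~\ref{sec:any}.

\begin{lemma}\label{lem:ladder}
Let $\{c,c'\}=\{L,R\}$ and $j\in[k]$. Write $a=\LW(j,c)$, $g=\SW(j,c)-a$, and $B=\max_h\LW(h,c')$. Then
\begin{align*}
\textnormal{(i)}\quad \lad\geq a+g-\frac{B}{2},
\qquad\qquad
\textnormal{(ii)}\quad \lad\geq 0.9\,a+0.54\,g.
\end{align*}
\end{lemma}

\begin{proof}
Let $A=\max_h\LW(h,c)\geq a$. The quantity $g$ is the utility that the agents in $N_j\cap S_{c'}$ obtain from $(j,c)$. These agents are weakly closer to $c'$, so $0\leq g\leq\LW(j,c')\leq B$.

Call the highest rung that is reached the \emph{top} rung. If its location is $c$, then a facility with local welfare $A$ at $c$ reaches it, so the mechanism obtains welfare at least $A$. If $F_j$ also reaches it, the mechanism obtains at least $a+g$. Similarly, if the location of the top rung is $c'$, the mechanism obtains at least $B$.

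If $B=0$, then $g=0$ and the mechanism always obtains at least $A\geq a$, so both bounds hold. Otherwise, we divide all welfare values and heights by $B$, so that $B=1$ and $g\leq1$. The logarithms of the heights of the rungs at $c$ now form the set $\sigma+2\mathbb{Z}$, where $\sigma$ is uniform in $(-1,1]$. Those of the rungs at $c'$ form the set $\sigma+1+2\mathbb{Z}$, and the highest rung at $c'$ that is reached has height $e^{\sigma-1}$. We consider two cases.

\medskip
\noindent
{\bf (Case 1): $A\geq e$.}
The rung of height $e^\sigma$ is reached, so the top rung is always at $c$ and the welfare is at least $A\geq a$. If $A\geq a+g$, we are done. Otherwise, $a>A-1\geq(1-1/e)A$. Facility $F_j$ misses the top rung only if a rung at $c$ has height in $(a,A]$. This has probability
\begin{align*}
\frac12\ln\frac{A}{a}\leq\frac12\ln\frac{e}{e-1}<\frac14.
\end{align*}
Therefore $\lad\geq a+3g/4$. Since $g\leq 1$, both bounds follow.

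\medskip
\noindent
{\bf (Case 2): $A<e$.}
The rung of height $e^{\sigma+2}$ is not reached. Let $s=\max\{\ln a,-1\}$ and $t=\max\{\ln A,-1\}$, where $\ln0=-\infty$. Then $-1\leq s\leq t<1$. The welfare of the mechanism is at least $a+g$ if $\sigma\leq s$, at least $e^t$ if $s<\sigma\leq t$, and at least $1$ if $\sigma>t$. Hence,
\begin{align*}
2\,\lad&\geq(1+s)(a+g)+(t-s)e^t+1-t\\
&=(1+s)(a+g)+1-s-(t-s)(1-e^t).
\end{align*}
The product $(t-s)(1-e^t)$ is non-positive if $t\geq0$, and is at most $(t-s)(-t)\leq s^2/4$ if $t<0$. With $q(s)=(\min\{s,0\})^2/4$, we obtain
\begin{align}\label{eq:ladder}
2\,\lad\geq(1+s)(a+g)+1-s-q(s).
\end{align}

For (i), we use \eqref{eq:ladder} and $a+g\leq e^s+1$ to get
\begin{align*}
2\,\lad-2(a+g)+1\geq 1-(1-s)e^s-q(s).
\end{align*}
The right-hand side is non-negative because, for $s\geq-1$,
\begin{align*}
1-(1-s)e^s=s^2\int_0^1ve^{sv}\,dv\geq s^2\int_0^1ve^{-v}\,dv=\left(1-\frac2e\right)s^2\geq\frac{s^2}{4}.
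\end{align*}

For (ii), note that either $a=e^s$, or $s=-1$ and $a<e^s$. In both cases $(s-0.8)a\geq(s-0.8)e^s$, so \eqref{eq:ladder} gives
\begin{align}\label{eq:ladder2}
2\,\lad-1.8a-1.08g\geq(s-0.8)e^s+(s-0.08)g+1-s-q(s).
\end{align}
It remains to show that the right-hand side is non-negative.
\begin{itemize}
\item If $s\geq0.08$, it is at least $\varphi(s)=(s-0.8)e^s+1-s$. We have $\varphi'(s)=(s+0.2)e^s-1$, and $\varphi''(s)=(s+1.2)e^s\geq1$ for $s\geq0$. From $1.552<e^{0.44}<1.553$ we get $\varphi(0.44)>0.0009$ and $|\varphi'(0.44)|<0.007$. By Taylor's theorem,
\begin{align*}
\varphi(s)\geq0.0009-0.007\,|s-0.44|+\frac{(s-0.44)^2}{2}\geq0.0009-\frac{0.007^2}{2}>0.
\end{align*}

\item If $s<0.08$, then, as $g\leq1$, the right-hand side of \eqref{eq:ladder2} is at least $0.92-\psi(s)$, where $\psi(s)=(0.8-s)e^s+q(s)$. The function $\psi$ is decreasing. Indeed, for $s\geq0$ we have $\psi'(s)=-(s+0.2)e^s<0$. For $s=-v<0$ we have $\psi'(s)=(v-0.2)e^{-v}-v/2$, which is negative since $v-0.2<v(1+v)/2\leq ve^v/2$. Thus $\psi(s)\leq\psi(-1)=1.8/e+1/4<0.92$. \qedhere
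\end{itemize}
\end{proof}

By part (i), the loss of the ladder is at most half the welfare achievable at the other location. Mechanism~\ref{mech:two} recovers this loss by sometimes fixing the location in advance.

\begin{algorithm}[h]
\caption{Two candidate locations}
\label{mech:two}
{\bf Input:} $C=\{L,R\}$ with $L<R$, known positions, reported profile\;
{\bf Output:} a random solution\;
With probability $1/2$, run $\Ladder(\tau)$ with $\tau$ uniform in $[0,2)$\;
With probability $1/4$, run $\Fixed(L)$\;
With probability $1/4$, run $\Fixed(R)$\;
\end{algorithm}

\begin{theorem}\label{thm:two}
When the positions are known and there are two candidate locations, Mechanism~\ref{mech:two} is a lottery over group-strategyproof, non-bossy mechanisms, and its approximation ratio is at most $4/3$, for any $k\geq2$.
\end{theorem}

\begin{proof}
The first claim follows from Theorem~\ref{thm:sp}. Let $(j,c)$ be an optimal solution, let $c'$ be the other location, and let $B=\max_h\LW(h,c')$. Then $\Fixed(c)$ obtains $\opt$, and $\Fixed(c')$ obtains at least $B$. By Lemma~\ref{lem:ladder}(i),
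\begin{equation*}
\mech\geq\frac12\left(\opt-\frac B2\right)+\frac14\,\opt+\frac14\,B=\frac34\,\opt. \qedhere
\end{equation*}
\end{proof}

Together with Theorem~\ref{thm:lower}, this gives a tight bound.

\begin{corollary}\label{cor:tight}
For known positions, two candidate locations and an unrestricted number of facilities, the best approximation ratio of a lottery over strategyproof, non-bossy deterministic mechanisms is exactly $4/3$.
\end{corollary}

\section{Arbitrary Candidate Locations} \label{sec:any}
In this section $C$ is arbitrary. If it consists of a single location $c$, then $\Fixed(c)$ is optimal, so we assume that $L<R$. We again run the ladder on the extreme locations $L$ and $R$, which works well when the optimal location is near one of them. To handle the remaining instances, we also use $\Fixed(X)$ for a random candidate location $X$ whose expectation is the midpoint of $L$ and $R$. See Mechanism~\ref{mech:any}.

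\begin{algorithm}[h]
\caption{Arbitrary candidate locations}
\label{mech:any}
{\bf Input:} candidate locations $C$ with $L<R$, known positions, reported profile\;
{\bf Output:} a random solution\;
$\mu\gets(L+R)/2$\;
$c^-\gets\max\{c\in C:c\leq\mu\}$\;
$c^+\gets\min\{c\in C:c\geq\mu\}$\;
Draw $X\in\{c^-,c^+\}$ so that $\E[X]=\mu$\;
With probability $3/7$, run $\Ladder(\tau)$ on $L$ and $R$ with $\tau$ uniform in $[0,2)$\;
With probability $4/7$, run $\Fixed(X)$\;
\end{algorithm}

\begin{theorem}\label{thm:any}
When the positions are known, Mechanism~\ref{mech:any} is a lottery over group-strategyproof, non-bossy mechanisms, and its approximation ratio is at most $70/47$, for any $k\geq2$.
\end{theorem}

\begin{proof}
The random choices depend only on $C$, so the first claim follows from Theorem~\ref{thm:sp}. Let $(j,o)$ be an optimal solution. Since $\Fixed(X)$ obtains at least $\SW(j,X)$, we have
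\begin{align}\label{eq:mix}
7\,\mech\geq4\,\E[\SW(j,X)]+3\,\lad.
\end{align}
We will show that the right-hand side is at least $4.7\,\opt$, by comparing the contributions of each agent in $N_j$.

\medskip
\noindent
{\bf Rescaling.}
Let $D=R-L$, and write $\hat c=(c-L)/D\in[0,1]$ for $c\in[L,R]$. Let $y=\hat o$. We assume that $y\leq1/2$. The other case is symmetric, since Lemma~\ref{lem:ladder} holds for both locations and the analysis below allows an agent at $\mu$ to belong to either of $S_L$ and $S_R$.

For agent $i$, let $\pi_i$ be the point of $[L,R]$ nearest to $x_i$, let $\xi_i=\hat\pi_i$, and let $r_i=1-D-|x_i-\pi_i|$. All the points involved lie in $[0,1]$, so $r_i\geq0$. For every $c\in[L,R]$,
\begin{align}\label{eq:rescale}
1-d(i,c)=r_i+D\big(1-|\xi_i-\hat c|\big).
\end{align}
Moreover, $\xi_i\leq1/2$ for $i\in S_L$, and $\xi_i\geq1/2$ for $i\in S_R$.

\medskip
\noindent
{\bf The random location.}
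Since $o$ is a candidate location with $o\leq\mu$, we have $o\leq c^-$. So $\hat X$ takes values in $[y,1]$ and has mean $1/2$. By convexity, for any $\xi\in[0,1]$,
\begin{align*}
|\xi-\hat X|\leq\frac{1-\hat X}{1-y}\,|\xi-y|+\frac{\hat X-y}{1-y}\,(1-\xi).
\end{align*}
Taking expectations and using \eqref{eq:rescale}, we obtain
\begin{align}\label{eq:fixed}
\E[\SW(j,X)]\geq\sum_{i\in N_j}\big(r_i+Df(\xi_i)\big),
\quad\text{where}\quad
f(\xi)=1-\frac{|\xi-y|+(1-2y)(1-\xi)}{2(1-y)}.
\end{align}
In particular, $f(0)=f(1)=\frac12$, $f(y)=\frac12+y$, and $f(\frac12)=\frac{1}{2(1-y)}$.

\medskip
\noindent
{\bf The ladder.}
Let $\lambda=1-2y^2\in[1/2,1]$. We apply Lemma~\ref{lem:ladder}(ii) to $F_j$ with $c=L$ and with $c=R$, and average the two bounds with weights $\lambda$ and $1-\lambda$, respectively. By \eqref{eq:rescale} and $r_i\geq0$, this gives
\begin{align}\label{eq:ladder-linear}
\lad\geq\sum_{c\in\{L,R\}}\ \sum_{i\in N_j\cap S_c}\big(0.54\,r_i+D\,h_c(\xi_i)\big),
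\end{align}
where
\begin{align*}
h_L(\xi)&=0.9\,\lambda(1-\xi)+0.54\,(1-\lambda)\xi,\\
h_R(\xi)&=0.54\,\lambda(1-\xi)+0.9\,(1-\lambda)\xi.
\end{align*}

\medskip
\noindent
{\bf Combining the bounds.}
For $c\in\{L,R\}$, define
\begin{align*}
\Delta_c(\xi)=4f(\xi)+3h_c(\xi)-4.7\big(1-|\xi-y|\big).
\end{align*}
From \eqref{eq:mix}--\eqref{eq:ladder-linear}, and since $4+3\cdot0.54-4.7=0.92$, we have
\begin{align*}
7\,\mech-4.7\,\opt\geq\sum_{c\in\{L,R\}}\ \sum_{i\in N_j\cap S_c}\big(0.92\,r_i+D\,\Delta_c(\xi_i)\big).
\end{align*}
It therefore suffices to show that $\Delta_L\geq0$ on $[0,1/2]$ and $\Delta_R\geq0$ on $[1/2,1]$. Both functions are affine on either side of $y$, so only five values need to be checked.
\begin{itemize}
\item $\Delta_L(0)=y\,(4.7-5.4y)\geq0$, since $0\leq y\leq1/2$.

\item $\Delta_L(y)=y\,(1.3-5.4y+8.64y^2)\geq0$, since $5.4^2<4\cdot1.3\cdot8.64$.

\item $\Delta_R(\frac12)=\frac{2}{1-y}+1.08y^2-4.7y-1.54$. The convex function $\frac{2}{1-y}$ lies above its tangent at $y=0.3$, so $\frac{2}{1-y}\geq\frac{80+200y}{49}\geq1.632+4.081y$. Hence,
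\begin{align*}
\Delta_R(\tfrac12)\geq1.08y^2-0.619y+0.092>0,
\end{align*}
since $0.619^2<0.39<4\cdot1.08\cdot0.092$.

\item $\Delta_L(\frac12)=\Delta_R(\frac12)+0.54\,(2\lambda-1)>0$, since $\lambda\geq1/2$.

\item $\Delta_R(1)=2-4.7y+5.4y^2>0$, since $4.7^2<4\cdot2\cdot5.4$.
\end{itemize}
We conclude that $\opt/\mech\leq7/4.7=70/47$.
\end{proof}

\citet{KV25} proved that, for known positions and any $k\geq2$, every deterministic strategyproof mechanism has approximation ratio at least $3/2$. Since $70/47<3/2$, we obtain the following separation.

\begin{corollary}\label{cor:separation}
When the positions are known, for every $k\geq2$ there is a universally group-strategyproof mechanism whose approximation ratio, taken over all sets of candidate locations, is strictly smaller than that of every deterministic strategyproof mechanism.
\end{corollary}

\section{Conclusion and Open Problems} \label{sec:open}
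We studied randomized mechanisms for building one of $k$ facilities at a candidate location when the positions of the agents are known. We achieved an approximation ratio of $70/47$ for arbitrary candidate locations, which no deterministic strategyproof mechanism can match, and a ratio of $4/3$ for two candidate locations. For lotteries over strategyproof, non-bossy deterministic mechanisms and an unrestricted number of facilities, the optimal ratio is exactly $4/3$ for two locations, and lies between $4/3$ and $70/47$ in general.

Several questions remain. The first is whether $4/3$ can be achieved for every set of candidate locations. We have not optimized the constants in Section~\ref{sec:any}, and ladders that use interior locations may do better. The second is whether the lower bound holds without non-bossiness. Our proof uses this assumption to identify the solution that results when the chosen facility loses an approval, and we do not know how to avoid it. Finally, for mechanisms that are only strategyproof in expectation, the optimal ratio now lies between $6/5$ and $70/47$, and between $6/5$ and $4/3$ for two locations. It would be interesting to know whether such mechanisms can outperform universally strategyproof ones in this problem.

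\end{document}
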